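# What Does Bounded Fitting Learn from Noisy Logical Data? An Overfitting Dichotomy for Description Logic Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded fitting with outlier budget $t$ returns a smallest description logic concept that misclassifies at most $t$ of $m$ examples. We ask what this concept predicts when labels are flipped at random with probability $\eta$ and the budget $t=\lfloor\tau m\rfloor$ is too small, that is, $\tau<\eta$. We consider all fragments of $\mathcal{ALC}$ containing $\{\sqcap,\exists\}$ or $\{\sqcup,\forall\}$, and find that the answer depends on how size is counted. Under the usual tree size, exact fitting can have accuracy **arbitrarily close to 0** on a balanced problem, however small $\eta$ is. For $\mathcal{ALC}$ this happens on trees with $O(\log m)$ nodes. If repeated subconcepts are counted once and negation is available, the accuracy instead tends to **exactly $1-\eta$**, for every distribution that yields small, distinguishable examples. Without negation, counting in this way does not help. For general $\tau<\eta$, the error can approach $1-\tau/\eta$ in the bad cases and tends to $(\eta-\tau)/(1-2\tau)$ in the good case.

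## 1 INTRODUCTION

Bounded fitting learns a description logic (DL) concept by trying size bounds in increasing order until some concept fits the examples [ten Cate et al., 2023, Funk et al., 2025, 2026]. With correct labels, the output is no larger than the target, so it generalizes by Occam's razor [Blumer et al., 1989]. This argument works in every fragment, and it works whether concepts are stored as trees or with shared subconcepts.

To accommodate wrong labels, Lu et al. [2026] introduce ApxFit$(k,t)$, which asks for a concept of size at most $k$ with at most $t$ disagreements. They report that exact fitting collapses under injected noise, and attribute this to overfitting by inflated concepts. Those runs frequently end in a timeout, however, and their generalization theorem concerns a penalized learner. This leaves a basic question. *If the search is allowed to finish, and so is forced to fit wrong labels, how good is the concept it finds?*

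Existing theory allows either outcome. Shortest programs [Manoj and Srebro, 2023] and smallest binary threshold networks of sufficient depth [Harel et al., 2024] that fit labels with noise rate $\eta$ have limiting error $\eta$ on clean data. Such overfitting is called *tempered* [Mallinar et al., 2022]. For a specially designed description language, overfitting can instead be *catastrophic*, with error arbitrarily close to 1 [Zhu and Srebro, 2025]. We show that both outcomes occur in standard $\mathcal{ALC}$, on the same samples, under its two standard size measures.

**Contributions.** We treat the fourteen fragments of Lu et al. [2026].

1. **Failure of tree size.** With negation, every tree-smallest solution can have error at least $1-\tau/\eta-\varepsilon$. The target is a single concept name and the examples are trees of logarithmic size (Section 4.1).
2. **Failure without negation.** The same bound holds in the negation-free fragments, including $\mathcal{EL}$, under both size measures (Section 4.2).
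3. **An exact law in the remaining case.** With negation and sharing, the error tends to $(\eta-\tau)/(1-2\tau)$, independently of the distribution. Majority voting over exact fits then makes the error arbitrarily small (Section 5).

## 2 PRELIMINARIES

### 2.1 DESCRIPTION LOGICS

Fix a finite nonempty signature $\Sigma$ of concept names and role names. For $O\subseteq\{\sqcap,\sqcup,\neg,\exists,\forall\}$, the fragment $L(O)$ consists of the concepts built from $\top$, $\bot$ and concept names with the constructors in $O$, under the standard semantics [Baader et al., 2017]. We call $O$ *admissible* if it contains $\{\sqcap,\exists\}$ or $\{\sqcup,\forall\}$.

An *instance* $x$ is a finite interpretation with a distinguished element, its *root*. We write $C(x)\in\{0,1\}$ for the truth value of $C$ at the root.

A *gate* of $C$ is a subconcept whose outermost constructor is $\sqcap$, $\sqcup$, $\exists$ or $\forall$. We compare two size measures.

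- The *tree size* $\|C\|$ counts occurrences of concept names, role names, $\top$ and $\bot$, as in Lu et al. [2026]. It equals one plus the number of occurrences of gates.
- The *shared size* $\mathrm{dag}(C)$ is the number of distinct gates.

By De Morgan's laws, $\mathcal{ALC}$ translates into every admissible fragment with negation without an increase in either measure.

### 2.2 LABEL NOISE

Fix constants $0\le\tau<\eta<1/2$. Given a distribution $\mathcal D$ and a target concept $C^*$, a sample $E$ consists of independent instances $x_1,\dots,x_m\sim\mathcal D$ with labels $C^*(x_i)\oplus z_i$. The $z_i$ are Bernoulli$(\eta)$, independent of each other and of the instances. We call $x_i$ *flipped* if $z_i=1$. Put $v_C(x)=C(x)\oplus C^*(x)$ and

$$\mathrm{err}(C)=\Pr_{x\sim\mathcal D}[v_C(x)=1],\qquad \mathrm{disagree}(C,E)=|\{i: v_C(x_i)\ne z_i\}|.$$

Thus error is measured on clean labels. The problem is *balanced* if $\Pr[C^*(x)=1]=1/2$.

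Logarithms are binary and $H$ denotes entropy. Throughout, $m$ is sufficiently large, and implicit constants may depend on $\eta$, $\tau$ and $\varepsilon$.

### 2.3 CIRCUIT SIZE

Boolean circuits have binary AND and OR gates, and negations are free. We use the theorem of Lupanov [1958]; see Jukna [2012, Chapter 1]. It states that every Boolean function of $p$ variables has a circuit with at most $(1+O(\log p/p))\,2^p/p$ gates. Shannon's counting argument takes the following form.

**Lemma 2.1.** *For $s\ge\max(|\Sigma|,2)$, there are at most $2^{s\log s+O(s)}$ inequivalent concepts of shared size at most $s$.*

*Proof.* Delete double negations, and number the $j\le s$ gates arbitrarily. Describe each gate by its constructor, its role if it has one, and its arguments. An argument is a possibly negated gate number, concept name or constant. For an absolute constant $c$, there are at most $cs^2$ choices per gate and $cs$ choices for the output.

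The description determines which concept each number denotes. Since the gates are distinct, the $j!$ numberings give distinct descriptions. The count is therefore at most $\sum_{j\le s}cs\,(cs^2)^j/j!\le 2^{s\log s+O(s)}$. □

## 3 FITTING BELOW THE NOISE RATE

**Definition 3.1.** Let $t=\lfloor\tau m\rfloor$. A *$t$-fit* is an $L(O)$-concept $C$ with $\mathrm{disagree}(C,E)\le t$.

The $t$-fits of minimum tree size are the witnesses of ApxFit$(k,t)$ at the least feasible $k$. Our results hold for all minimizers, so tie-breaking plays no part.

**Definition 3.2.** A sample is *separated* if, for all $i\ne j$, some $\mathcal{ALC}$-concept distinguishes $x_i$ from $x_j$.

Every labeling of a separated sample can be fitted in $\mathcal{ALC}$. As in Harel et al. [2024], the distribution has to vary with $m$. A fixed distribution eventually repeats its instances with conflicting labels. Every concept then has at least $(\eta-o(1))m$ disagreements, and no $t$-fit exists.

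## 4 CATASTROPHIC OVERFITTING

In this section the signature has one concept name $A$ and two roles $r_0,r_1$, and the target is $C^*=A$.

### 4.1 TREE SIZE WITH NEGATION

Flipped examples are a minority, and negation is free. One might therefore expect a smallest concept to follow the target and list the flipped examples as exceptions. It can be forced to do the opposite.

**Theorem 4.1.** *Let $O$ be admissible with $\neg\in O$, and let $\varepsilon>0$. There are balanced distributions $\mathcal D_m$ on trees with $O(\log m)$ nodes such that, with probability $1-o(1)$, the sample is separated and every $t$-fit $C$ of minimum tree size satisfies*

$$\mathrm{err}(C)\ge 1-\tau/\eta-\varepsilon .$$

*Proof sketch (full proof in Appendix A).* Instances fall into $\Theta(m)$ groups. Each group offers constantly many features, placed at the ends of long paths. A syntax tree pays for each path separately, so a smallest concept reads at most one feature in almost every group.

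Every feature is true on almost all of its group, but on very few points of a small marked region. Some feature matches the noise in the group. No negated feature does, because the marked region contains too many unflipped examples. The cheapest way to fit a group therefore reverses the target on almost all of it. The budget allows only a $\tau/\eta$ fraction of the groups to be left unfitted. □

### 4.2 FRAGMENTS WITHOUT NEGATION

**Theorem 4.2.** *Let $O$ be admissible with $\neg\notin O$, and let $\varepsilon>0$. There are balanced distributions $\mathcal D_m$ on instances with $(\log m)^{O(1)}$ elements such that, with probability $1-o(1)$:*

*(i) the sample is separated and has an exact fit of tree size $O(m\log^2m)$;*

*(ii) every $t$-fit $C$ with $\mathrm{dag}(C)\le m\log^3m$ satisfies $\mathrm{err}(C)\ge1-\tau/\eta-\varepsilon$.*

*In particular, the bound holds for every smallest $t$-fit under either measure.*

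*Proof sketch (full proof in Appendix B).* Instances are arranged in levels. By monotonicity, reversing the target on one instance reverses it on about $\log^5m$ independent instances of the preceding level. A concept of nearly linear size cannot store that much information for a constant fraction of the sample. So if it fits a noticeable part of the noise on one level, it is wrong on almost all instances two or more levels below. □

For tree size and an unbalanced problem, the budget gives no protection at all.

**Proposition 4.3.** *Let $O$ be admissible with $\neg\notin O$. There are distributions on instances with $O(\log m)$ elements such that, for each $\tau<\eta$ and with probability $1-o(1)$, $t$-fits exist and all those of minimum tree size have error $1-o(1)$.*

The proof is also in Appendix B.

## 5 TEMPERED OVERFITTING WITH SHARED SUBCONCEPTS

Define

$$\theta=\frac{\eta-\tau}{1-2\tau},\qquad R=H(\eta)-H(\tau).$$

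Here $R$ is the rate–distortion function of the noise, and $\theta$ is the density of ones in its optimal reproduction. We first construct a $t$-fit with about $Rm/\log m$ gates. We then show that every $t$-fit this small has error close to $\theta$.

### 5.1 ENCODING THE NOISE

Both lemmas are proved in Appendix C. Put $b=\lceil4\log m\rceil+1$.

**Lemma 5.1.** *Let $x_1,\dots,x_m$ be separated instances with at most $n\le m$ elements each. There are concepts $F_1,\dots,F_b$, with $O(|\Sigma|n^2\log^3m)$ distinct gates in total, such that the $m$ vectors $(F_1(x_i),\dots,F_b(x_i))$ are distinct.*

**Lemma 5.2.** *Let $u_1,\dots,u_m\in\{0,1\}^b$ be distinct. With probability at least $1-1/m$ over $z$, there is a circuit $\varphi$ with at most*

$$\frac{Rm}{\log m}+O\!\left(\frac{m\log\log m}{\log^2m}\right)\tag{1}$$

*gates such that $\varphi(u_i)\ne z_i$ for at most $\tau m$ indices $i$.*

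### 5.2 GENERALIZATION GUARANTEE

**Theorem 5.3.** *Let $O$ be admissible with $\neg\in O$. Let $\mathcal D$ be any distribution on instances with at most $n$ elements, and suppose that $|\Sigma|n^2\le m/\log^5m$ and $\mathrm{dag}(C^*)\le m/\log^2m$. Fix a set $G$ of instances. With probability at least $1-2/m$, if the sample is separated, then every $t$-fit $C$ of minimum shared size satisfies*

$$\Big|\Pr_x[x\in G,\ v_C(x)=1]-\theta\Pr_x[x\in G]\Big|=O\!\left(\sqrt{\frac{\log\log m}{\log m}}\right).\tag{2}$$

*Taking $G$ to be all instances gives $\mathrm{err}(C)=\theta+o(1)$.*

*Proof.* *Step 1: The candidates.* Condition on separated instances. Substitute the concepts of Lemma 5.1 into the circuit of Lemma 5.2, and take the exclusive or with $C^*$. Except with probability $1/m$, this gives a $t$-fit whose shared size is bounded by (1), with a larger implicit constant. By Lemma 2.1, every minimizer is then equivalent to a member of a fixed family of at most

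$$2^{Rm+O(m\log\log m/\log m)}\tag{3}$$

concepts.

*Step 2: Typical samples.* Call a sample *typical* if both $\sum_i(z_i-\eta)$ and $\sum_i\mathbf 1_G(x_i)(z_i-\eta)$ have absolute value at most $\sqrt{m\ln m}$. By Hoeffding's inequality, this fails with probability at most $4/m^2$. Each noise vector of a typical sample has probability at most $2^{-mH(\eta)+O(\sqrt{m\log m})}$.

*Step 3: Change of measure.* Put $\xi=c\sqrt{\log\log m/\log m}$, and fix a concept $C$ for which the left side of (2) exceeds $\xi$. Let $Q$ be the law under which the $x_i$ are drawn from $\mathcal D$, but each $z_i$ is $v_C(x_i)$ flipped independently with probability $\tau$. Given the instances, every $z$ for which $C$ is a $t$-fit has $Q$-probability at least $2^{-mH(\tau)}$. Hence

$$\Pr[\text{typical and }C\text{ is a }t\text{-fit}]\le 2^{-Rm+O(\sqrt{m\log m})}\,Q[\text{typical}].\tag{4}$$

Under $Q$, the variables $\mathbf 1_G(x_i)(z_i-\eta)$ are independent and lie in $[-\eta,1-\eta]$. Since $\eta=\tau+(1-2\tau)\theta$, their common mean is

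$$(1-2\tau)\big(\Pr[x\in G,\ v_C(x)=1]-\theta\Pr[x\in G]\big).$$

Hoeffding's inequality gives $Q[\text{typical}]\le2\exp(-(1-2\tau)^2\xi^2m/2)$.

*Step 4: Union bound.* Sum (4) over all such $C$ in the family (3). The factors $2^{Rm}$ and $2^{-Rm}$ cancel, and for a large enough constant $c$ the sum is $o(1/m)$. □

Since $G$ is arbitrary, concepts learned from independent samples make asymptotically independent mistakes.

**Corollary 5.4.** *Under these hypotheses, suppose that samples are separated with probability $1-o(1)$. Fix an odd $h$, and independently compute a $t$-fit of minimum shared size from each of $h$ independent samples. The error of their majority vote converges in probability to $\Pr[\mathrm{Bin}(h,\theta)>h/2]$.*

*Proof.* Condition on the first $j-1$ concepts. Their mistakes partition the instances into $2^{j-1}$ sets. Apply Theorem 5.3 to the $j$th sample, with each of these sets as $G$. By induction, the joint law of the $h$ mistake indicators converges to that of independent Bernoulli$(\theta)$ bits. □

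As $\theta<1/2$, this limit decreases exponentially in $h$. For $\tau=0$ the procedure uses only exact fitting and needs no knowledge of $\eta$.

### 5.3 SUMMARY

Table 1: Limiting error of smallest $t$-fits. Values for exact fitting are in parentheses.

| Fragment | Tree size | Shared size |
|---|---|---|
| $\neg\in O$ | worst case $\ge1-\tau/\eta$ (1), Thm. 4.1 | always $\theta$ ($\eta$), Thm. 5.3 |
| $\neg\notin O$ | worst case $1$ (1), Prop. 4.3 | worst case $\ge1-\tau/\eta$ (1), Thm. 4.2 |

The distributions of Theorem 4.1 satisfy the hypotheses of Theorem 5.3. With 1% noise, a single sample thus has two very different smallest exact fits. The tree-smallest can be wrong on 99% of new instances, while the smallest with sharing is right on about 99%. For positive budgets, the bound $1-\tau/\eta$ equals $\theta$ times $(1-2\tau)/\eta$. This factor exceeds 1 whenever $\eta\le1/3$ and is unbounded as $\eta\to0$.

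### 5.4 DISCUSSION

**Relation to interpolation learning.** Pairing a short interpolator with a description-length bound is the method of Manoj and Srebro [2023]. Harel et al. [2024] implement it in networks using hitting set generators. The seed search in Lemma 5.2 follows these works. Theorem 5.3 handles relational instances and positive budgets. The lower bounds of Grünwald and Langford [2007] and Zhu and Srebro [2025] choose the hypotheses and their code lengths. In Theorem 4.1 the language and its size measure are given, and the learner may negate and combine whatever features we supply.

**Sources of the encoding.** Pippenger [1977] found the factor $H(\eta)-H(\tau)$ in the complexity of approximating partial Boolean functions. Andreev et al. [1997] give order-of-magnitude bounds for approximation on arbitrary domains. Lemma 5.2 belongs to this line, and we prove it because we need the leading constant on a sparse domain. That good lossy codes reproduce the optimal test channel is known in source coding [Weissman and Ordentlich, 2005]. Lemma 5.1 is a hashed partition refinement, related to the simulation of color refinement by Aamand et al. [2022].

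**Relation to logical fitting.** Funk et al. [2026] use shared representations to compute best-fitting concepts in polynomial time, without minimizing size. The classifications of propositional fitting and learning by ten Cate [2026] coincide for formulas and circuits. Table 1 exhibits a learning property of DL concepts on which the two representations differ.

## 6 CONCLUSION AND FUTURE WORK

Among the admissible fragments and the two size measures, exact bounded fitting has a distribution-free guarantee under random noise precisely when negation is available and shared subconcepts are counted once. In every other case it can be wrong almost everywhere.

The results are asymptotic, the constants in Section 4 are large, and we make no claim about running time. For $\tau>0$ we have not determined the exact worst case in the two entries of Table 1 that are lower bounds. Theorem 4.1 also uses two roles. We do not know whether it holds with one role, or for propositional formulas in polylogarithmically many variables.

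## A PROOF OF THEOREM 4.1

**Addresses.** For a binary word $u=j_1\cdots j_k$, write $\exists u.D$ for $\exists r_{j_1}.\cdots\exists r_{j_k}.D$. The *address* of a node in the syntax tree of $C$ is the word of role indices on the quantifiers above it. The set $\mathrm{Adr}(C)$ of addresses is prefix-closed and has at most $\|C\|$ members. Induction on $C$ gives the following.

*Locality.* Suppose that every element of $x$ has at most one successor per role. Then $C(x)$ is determined by which words of $\mathrm{Adr}(C)$ label paths from the root, and which of those paths end in $A$.

**Construction.**

*Constants.* Assume $\varepsilon<1$. Put $p=1/\lceil8/\varepsilon\rceil$ and $c=\frac12\min\{\eta,\ p(\frac12-\eta)\}$. Choose, in this order, a sufficiently small $\delta>0$, a sufficiently large integer $B$, and a sufficiently large multiple $N$ of $1/p$. None of them depends on $m$. The constants in $O(\delta)$ and $O(\delta/c)$ below depend only on $\eta$ and $\tau$. Set

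$$\Gamma=2\lfloor m/(2B)\rfloor,\qquad \ell=\lceil3\log m\rceil,\qquad\lambda=\lceil B/\delta\rceil\,\ell .$$

*Features.* Let $P=\{1,\dots,pN\}$ and

$$\mathcal F=\{f\subseteq[N]:\ |f|\ge(1-2p)N,\ \ |f\cap P|\le pB/2\}.$$

Assign distinct words $\alpha(g,f)\in\{0,1\}^\ell$ to the pairs with $g\in[\Gamma]$ and $f\in\mathcal F\cup\{*\}$.

*Instances.* Draw a *group* $g\in[\Gamma]$, a value $y\in[N]$ and a word $w\in\{0,1\}^\ell$, uniformly and independently. The domain consists of all prefixes of the words

$$\alpha(g,f)\,0^\lambda\quad(f\in\mathcal F)\qquad\text{and}\qquad\alpha(g,*)\,0^{2\lambda}\,w .$$

The root is the empty word, and $r_j$ joins $u$ to $uj$. The name $A$ holds at the root iff $g$ is odd, at $\alpha(g,f)0^\lambda$ iff $y\in f$, and nowhere else.

These trees have $O(\log m)$ nodes, and the problem is balanced. With probability $1-o(1)$ the sampled words $w$ are distinct, so the sample is separated.

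**Step 1: Regular groups.** Call a group *regular* if its sample instances satisfy the following conditions:

(a) their values $y$ are distinct;

(b) between $(\eta-\delta)B$ and $(\eta+\delta)B$ are flipped, and between $\eta B$ and $2B$ are unflipped;

(c) among those with $y\in P$, at most $pB/2$ are flipped and at least $pB/2+cB$ are unflipped.

The four counts are binomial. Their means tend to $\eta B$, $(1-\eta)B$, $\eta pB$ and $(1-\eta)pB$, and the last is at least $pB/2+2cB$. By Chebyshev's inequality, (b) or (c) fails with probability at most $\delta/4$ once $B$ is large. For large $N$, (a) fails with probability at most $\delta/4$.

Changing one labeled example affects at most two groups, and $\Gamma=\Theta(m)$. By the bounded differences inequality, with probability $1-o(1)$ at most $\delta\Gamma$ groups are irregular. Fix such a sample.

**Step 2: A small fit.** For a regular group $g$, let $f_g$ consist of its flipped values in $P$, together with all of $[N]\setminus P$ except its unflipped values. Then $|f_g\cap P|\le pB/2$ and $|f_g|\ge(1-p)N-2B$, so $f_g\in\mathcal F$. Put

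$$D_g=\exists\,\alpha(g,f_g)0^\lambda.A .$$

For an irregular group put $D_g=\exists\,\alpha(g,*)0^{2\lambda}.\bigsqcup_w\exists w.\top$, where $w$ ranges over the words of its flipped instances. In both cases, the sample instances satisfying $D_g$ are exactly the flipped instances of group $g$.

Discard $\lfloor\tau\Gamma/(\eta+\delta)\rfloor$ regular groups, which is possible when $\delta<1-\tau/\eta$. Over the remaining groups, form

$$\Big(A\sqcap\neg\bigsqcup_{g\text{ odd}}D_g\Big)\sqcup\bigsqcup_{g\text{ even}}D_g .$$

This concept disagrees only with the flipped labels of discarded groups. There are at most $\tau\Gamma B\le\tau m$ of these, so it is a $t$-fit.

Each retained regular group contributes $\lambda+\ell+1\le(1+2\delta)\lambda$ to its size. The irregular groups contribute at most $\delta\Gamma(2\lambda+\ell+1)+m(\ell+1)=O(\delta)\lambda\Gamma$. Hence every $t$-fit $C$ of minimum tree size satisfies

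$$\|C\|\le(1-\tau/\eta+O(\delta))\,\lambda\Gamma.\tag{5}$$

**Step 3: What a concept reads.** Fix such a $C$. Let $\rho_g$ be the number of $f\in\mathcal F$ with $\alpha(g,f)0^\lambda\in\mathrm{Adr}(C)$, increased by 2 if $\alpha(g,*)0^{2\lambda}\in\mathrm{Adr}(C)$. The words $\alpha(g,f)$ are distinct and of equal length, and $\mathrm{Adr}(C)$ is prefix-closed. Therefore

$$\|C\|\ge\lambda\sum_g\rho_g.\tag{6}$$

The target is constant on each group. By locality, $v_C$ is constant on group $g$ if $\rho_g=0$. If $\rho_g=1$, then on that group $v_C$ is constant, $\mathbf 1[y\in f]$ or $\mathbf 1[y\notin f]$ for some $f\in\mathcal F$.

Suppose that the group is regular. By (b), a constant $v_C$ causes at least $(\eta-\delta)B\ge cB$ disagreements. The function $\mathbf 1[y\notin f]$ causes at least $cB$, because by (a) and (c) at least that many unflipped values lie in $P\setminus f$.

**Step 4: Accounting.** Divide the regular groups into four kinds:

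- $a_0\Gamma$ groups with $\rho_g=0$;
- $a_+\Gamma$ groups with $\rho_g=1$ on which $v_C=\mathbf 1[y\in f]$ for some $f\in\mathcal F$;
- $a_-\Gamma$ other groups with $\rho_g=1$;
- $a_2\Gamma$ groups with $\rho_g\ge2$.

Then $a_0+a_++a_-+a_2\ge1-\delta$. By (5), (6) and the outlier budget,

$$a_++a_-+2a_2\le1-\tau/\eta+O(\delta),\qquad a_0+(c/\eta)\,a_-\le\tau/\eta+O(\delta).$$

Adding these inequalities gives $a_2+(c/\eta)a_-=O(\delta)$. Since also $a_0\le\tau/\eta+O(\delta)$, we obtain $a_+\ge1-\tau/\eta-O(\delta/c)$. Every $f\in\mathcal F$ has density at least $1-2p$, so

$$\mathrm{err}(C)\ge(1-2p)\,a_+\ge1-\tau/\eta-\varepsilon$$

for sufficiently small $\delta$. □

## B PROOFS OF THEOREM 4.2 AND PROPOSITION 4.3

We assume $\{\sqcap,\exists\}\subseteq O$ and treat the dual case last. Induction on concepts gives the following.

*Monotonicity.* Let $d$ and $e$ be elements of interpretations in which both roles are total functions. Suppose that every concept $\exists u.A$ true at $d$ is true at $e$. Then every negation-free concept true at $d$ is true at $e$.

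### B.1 PROOF OF THEOREM 4.2

**Construction.** Fix a small $\delta>0$ and a large integer $J$. Put $\ell=\lceil3\log m\rceil$ and $T=\lceil\log^5m\rceil$.

For a finite nonempty set $X$ of binary words, build an interpretation from their prefixes and a sink. The $r_j$-successor of a prefix $u$ is $uj$ if that is a prefix, and the sink otherwise. The sink loops under both roles and is the only element in $A$. Let $e_X$ be the empty prefix. Then $\exists u.A$ holds at $e_X$ iff $u$ is not a prefix of any word of $X$. Let $e_\bot$ be an element outside $A$ that loops under both roles.

Define two instances, each with a new root that has no $r_1$-successor.

- In $x(0,X)$, the root is outside $A$ and its only $r_0$-successor is $e_X$.
- In $x(1,X)$, the root is in $A$ and its $r_0$-successors are $e_\bot$ and disjoint copies of $e_{\{w\}}$ for $w\in X$.

Draw a *cell* $(c,j)\in\{0,1\}\times\{0,\dots,J-1\}$ uniformly. Then draw $T^j$ independent uniform words of length $\ell+1$ beginning with $c$. Output $x(c,X)$, where $X$ is the set of these words. The problem is balanced, and instances have $O(T^J\ell)$ elements.

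**Step 1: A small fit.** With probability $1-o(1)$, all words drawn for the sample are distinct. Let $K_c$ contain one word from each unflipped instance of class $c$. Consider the words that begin with 1, have length at most $\ell+1$, and are not prefixes of a word of $K_1$. Let $W$ consist of the prefix-minimal ones, together with $K_0$. Then $0<|W|=O(m\ell)$.

The concept $\exists r_0.\sqcap_{u\in W}\exists u.A$ holds on $x(0,X)$ iff $X\cap K_0=\emptyset$, and on $x(1,X)$ iff $X\cap K_1\ne\emptyset$. It therefore fits the sample, and its tree size is $O(m\ell^2)$. The construction works for every noise vector, so the sample is separated. This proves (i).

**Step 2: Mistakes pass to subsets.** Let $C$ be negation-free and $\emptyset\ne X'\subseteq X$. We claim that if $C$ errs on $x(c,X)$, then it errs on $x(c,X')$.

For $c=0$, erring means accepting. By monotonicity, $e_{X'}$ satisfies every negation-free concept that $e_X$ does, and the claim follows.

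For $c=1$, we show that acceptance of $x(1,X')$ implies acceptance of $x(1,X)$. It suffices to consider concepts $\exists r_0.D$ and $\forall r_0.D$. The first is preserved when successors are added. The second implies that $e_\bot$ satisfies $D$, and then so does every $e_{\{w\}}$ by monotonicity.

Let $q_{c,j}$ be the error of $C$ conditional on cell $(c,j)$. Splitting the $T^j$ words into $T$ independent parts gives

$$q_{c,j}\le q_{c,j-1}^{\,T}.$$

Let $Z(C)$ be the set of cells with $q_{c,j}\le(1-\delta)^T$. In each class, every cell after the first one with $q_{c,j}<1-\delta$ lies in $Z(C)$. Hence at least $2J-|Z(C)|-2$ cells have error at least $1-\delta$.

**Step 3: Counting.** For a fixed $C$, the probability that $v_C=1$ on at least $\delta m$ sample instances drawn from cells of $Z(C)$ is at most $2^m(1-\delta)^{T\delta m}$. By Lemma 2.1, there are $2^{O(m\log^4m)}$ inequivalent concepts of shared size at most $m\log^3m$. So with probability $1-o(1)$, this happens for none of them. Also with probability $1-o(1)$, every cell supplies at least $(\eta-\delta)m/(2J)$ flipped instances.

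A $t$-fit of this size must then satisfy

$$\tau m\ge|Z(C)|\,\frac{(\eta-\delta)m}{2J}-\delta m .$$

By Step 2,

$$\mathrm{err}(C)\ge(1-\delta)\Big(1-\frac{\tau+\delta}{\eta-\delta}-\frac1J\Big).$$

For small $\delta$ and large $J$, this proves (ii). □

### B.2 PROOF OF PROPOSITION 4.3

Draw $w\in\{0,1\}^\ell$ uniformly. Take $x(0,\{w\})$, and redefine $A$ to hold everywhere except at the root and at the prefix $w$ itself. With probability $1-o(1)$, the sampled words are distinct and more than $\tau m$ instances are flipped. Then $\exists r_0.\sqcap_{w\text{ unflipped}}\exists w.A$ is an exact fit. So a tree-smallest $t$-fit $C$ has $O(m\ell)$ addresses.

Let $x_\top$ be one of these instances with $A$ made true at $w$ as well. If $C(x_\top)=0$, then by monotonicity $C$ rejects every sample instance and exceeds the budget. Thus $C(x_\top)=1$. By locality, $C$ accepts every instance whose word satisfies $0w\notin\mathrm{Adr}(C)$. The target rejects all instances, so $\mathrm{err}(C)\ge1-O(m\ell/2^\ell)$. □

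**Duality.** For $\{\sqcup,\forall\}\subseteq O$, complement $A$ in every instance. Exchange $\sqcap$ with $\sqcup$, $\exists$ with $\forall$, and $\top$ with $\bot$ in every concept. This negates the values of both $C$ and the target $A$. It therefore preserves $v_C$ and both size measures.

## C DEFERRED PROOFS

### C.1 PROOF OF LEMMA 5.1

Let $U$ be the disjoint union of the instances, so $|U|\le m^2$. Write $d\sim_0e$ if $d$ and $e$ satisfy the same concept names. Write $d\sim_{i+1}e$ if $d\sim_ie$ and, for each role, their successors meet the same $\sim_i$-classes. On the union of two instances, this refinement reaches a bisimulation within $2n$ rounds. Concepts are invariant under bisimulation, so the roots are pairwise $\sim_{2n}$-inequivalent.

We construct tuples $F^i$ of $b$ concepts whose truth vectors differ on any two $\sim_i$-inequivalent elements of $U$.

*Compression.* A uniformly random linear map $\mathbb F_2^k\to\mathbb F_2^b$ merges two given distinct vectors with probability $2^{-b}$. There are fewer than $m^4$ pairs in $U$. So any $k$ concepts can be replaced by $b$ parities of them that distinguish the same pairs, using $O(kb)$ new gates. Compressing the concept names gives $F^0$.

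*Refinement.* Choose $\gamma$ with $2n\le2^\gamma<4n$. For a role $r$ and a uniformly random affine map $h:\mathbb F_2^b\to\mathbb F_2^\gamma$, consider the concept

$$\exists r.[\,h(F^i)=0\,].$$

It needs $O(b\gamma)$ new gates. Suppose that $d$ has an $r$-successor whose $\sim_i$-class contains no $r$-successor of $e$. Its vector differs from the at most $n$ vectors of the $r$-successors of $e$. By pairwise independence, the concept holds at $d$ and fails at $e$ with probability at least $2^{-\gamma}(1-n2^{-\gamma})\ge1/(8n)$.

By a union bound, some choice of $O(n\log m)$ maps per role distinguishes all such pairs. Append the resulting concepts to $F^i$ and compress to obtain $F^{i+1}$. Each round adds $O(|\Sigma|n\log^3m)$ gates, and $F^{2n}$ is the required tuple. □

### C.2 PROOF OF LEMMA 5.2

**Step 1: Blocks.** Choose $J=2^p$ with $m/(2\log^3m)<J\le m/\log^3m$, and put $\beta=m/J$. Sort the $u_i$ and cut them into $J$ consecutive blocks of size $\lfloor\beta\rfloor$ or $\lceil\beta\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-1/m$ every block contains $\eta\beta+O(\log^2m)$ ones of $z$. Fix such a $z$.

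**Step 2: A random approximation.** Consider a block of size $\beta'$ with $a$ ones. Change $\lfloor(1-\theta)\tau\beta'\rfloor$ of its ones and $\lfloor\theta\tau\beta'\rfloor$ of its zeros. Each resulting string is within distance $\tau\beta'$ of the block's noise. It has $\theta\beta+O(\log^2m)$ ones, since $\eta-\tau+2\theta\tau=\theta$.

Let $V$ be Bernoulli$(\theta)$, and let $Z$ be $V$ flipped with probability $\tau$. Then $Z$ is Bernoulli$(\eta)$. By Stirling's formula, the number of resulting strings is

$$\binom{a}{\lfloor(1-\theta)\tau\beta'\rfloor}\binom{\beta'-a}{\lfloor\theta\tau\beta'\rfloor}=2^{\beta H(V\mid Z)\pm O(\log^2m)}.$$

Moreover $H(V)-H(V\mid Z)=H(Z)-H(Z\mid V)=R$.

Put $\theta'=\lceil\theta2^b\rceil/2^b=\theta+O(m^{-4})$. A string of independent Bernoulli$(\theta')$ bits equals each resulting string with probability $2^{-\beta H(V)\pm O(\log^2m)}$. So for every block, it is within distance $\tau\beta'$ of the noise with probability at least

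$$\pi=2^{-R\beta-O(\log^2m)}.$$

**Step 3: One decoder for all blocks.** Let $\kappa=\lceil\log(2J/\pi)\rceil=R\beta+O(\log^2m)$. Identify $\{0,1\}^b$ with the field $\mathbb F_{2^b}$. Let $M$ be a uniformly random $\mathbb F_2$-affine map from seeds $s\in\mathbb F_2^\kappa$ to polynomials of degree less than $\lceil\beta\rceil$ over this field. Define $\mathrm{Dec}(s,u)=1$ iff the value of $M(s)$ at $u$, read as a $b$-bit integer, is less than $\theta'2^b$.

For a fixed seed, the decoded bits on a block are independent Bernoulli$(\theta')$, by polynomial interpolation. The polynomials of distinct seeds are pairwise independent. By Chebyshev's inequality, the probability that no seed decodes to within distance $\tau\beta'$ of a given block's noise is at most $1/(2^\kappa\pi)\le1/(2J)$.

Hence some $M$ gives every block a suitable seed. Fix this map and these seeds. As $\kappa$, $\beta$ and $b$ are polylogarithmic in $m$, the decoder has a circuit with $(\log m)^{O(1)}$ gates.

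**Step 4: The circuit.** On input $u$, compare $u$ with the block boundaries and compute the $p$-bit index of its block. This takes $O(Jb)=O(m/\log^2m)$ gates.

Each of the $\kappa$ seed bits is a Boolean function of this index. We have $\kappa J=Rm+O(m/\log m)$ and $p=\log m-O(\log\log m)$. By Lupanov's theorem, all seed bits together take at most

$$\frac{\kappa J}{p}\Big(1+O\Big(\frac{\log p}{p}\Big)\Big)=\frac{Rm}{\log m}+O\!\left(\frac{m\log\log m}{\log^2m}\right)$$

gates. Finally, apply the decoder to the seed and $u$. The circuit differs from $z$ on at most a $\tau$ fraction of every block, and so on at most $\tau m$ indices. □
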